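\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,natbib,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tp}{\tilde{\psi}}
\newcommand{\tf}{\tilde{\varphi}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\tW}{\tilde{W}}
\DeclareMathOperator{\sech}{sech}

\title{When Is Downside Jump Risk a Change of the Discount Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a continuous diffusion reproduces the value of every upper threshold rule of a Markov process without upward jumps, once the discount rate is replaced by a constant depending neither on the state nor on the payoff. For diffusions with natural boundaries, or with a suitable entrance boundary at the top, this happens on an interval of discount rates if and only if the two resolvents commute. Suppose next that the process is obtained by adding jumps, with bounded intensity and a continuous kernel, to the diffusion itself. The criterion is then that the time needed to recover from a crash has the same law in every state. Such crashes exist with a finite mean recovery time exactly when the diffusion satisfies a Hardy-type condition, and we construct them explicitly. They never exist for a positive recurrent diffusion. An Ornstein--Uhlenbeck process with added jumps of the above kind is matched by no diffusion in our class.
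\end{abstract}

\section{Introduction}

A common way of accounting for the risk of a crash in the valuation of an investment opportunity is to leave the crash out of the model and add a premium to the discount rate. In some models this shortcut is exact. If a crash destroys the project, the premium is the crash intensity (\citet{Merton}; \citet{DP}, Chapter 5). If the underlying is an arithmetic or geometric spectrally negative L\'evy process, a constant adjustment again gives the correct value of every threshold rule (cf.\ \citet{AR}, and \citet{Alvarez} for risk adjusted valuation of diffusions). The explanation in the L\'evy case is spatial homogeneity, which makes all the relevant functions exponentials or powers.

\citet{AMR} took up the question for jump diffusions with state-dependent coefficients and downward jumps of intensity $\lambda$. They compared the stopping problem at discount rate $r$ with that of the diffusion which remains when the jumps are deleted. Their Corollary 4.2 provides a rate $\theta^*\in[r,r+\lambda]$ at which the two problems have the same exercise threshold. This rate comes from an intermediate value argument. It depends in general on the payoff, so that one must solve the problem with jumps in order to find it. In their two examples, both of L\'evy type, the dependence on the payoff disappears. They suggest that jump risk can be absorbed into the discount rate in certain circumstances, but do not identify those circumstances. They also ask when their basic hypothesis holds, namely that the integro-differential equation of the process has a smooth increasing solution.

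The second question has a short answer: in their model, continuity of the coefficients suffices (Lemma \ref{smooth}). The present study is about the first. We call a process without upward jumps \emph{discount equivalent} to a diffusion if, for each $r$ in some interval, a single rate $\theta(r)$ makes the diffusion reproduce the value of every upper threshold rule for every payoff and initial state. Our diffusions have continuous coefficients, positive volatility, a natural lower boundary, and an upper boundary which is natural or entrance of limit point type. Jumps added to a diffusion have bounded intensity and a weakly continuous kernel. Under these assumptions we obtain four results.

First, discount equivalence holds if and only if the resolvents of the two processes commute (Theorem \ref{commute}). Here the process with jumps may be any conservative Hunt process without upward jumps which can reach all higher levels. Nothing is assumed about its generator.

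Second, a jump diffusion is discount equivalent to its own continuous part if and only if the time that the continuous part needs to recover from a crash has a law independent of the state (Theorem \ref{recovery}). If $T$ has this law, then
\[
\theta(r)=r+\lambda\bigl(1-\E[e^{-\theta(r)T}]\bigr).
\]
The adjusted diffusion problem then bounds the true optimal stopping value from below for every continuous payoff. Under a regularity condition on its value we determine when the two coincide (Theorem \ref{values}).

Third, we determine the diffusions which admit such crashes with a finite mean recovery time. In terms of the speed measure $m$ and the scale function $S$ on the state space $(a,b)$, the necessary and sufficient condition is
\[
\sup_{a<x<b}\ m((a,x))\,\bigl(S(b)-S(x)\bigr)<\infty
\]
(Theorem \ref{hardy}). It holds, for instance, for unit volatility and any continuous drift lying between two positive constants. Spatial homogeneity is therefore not needed. Every diffusion satisfying the condition generates a family of jump diffusions whose threshold problems are as explicit as its own.

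Fourth, mean reversion is an obstruction. No jump diffusion is discount equivalent to its continuous part if that part is positive recurrent (Theorem \ref{rigid}). For the Ornstein--Uhlenbeck model with jumps, and for the logistic model with jumps when it has a stationary law, no other diffusion will do either (Theorem \ref{standard}). This stronger conclusion does not extend to all mean reverting models, as an example in closed form shows.

The closest earlier characterization known to us is due to \citet{Vidmar}. He shows that a Markov process whose passage times form a subordinator is a one-sided L\'evy process. This is the counterpart of our question with uniform motion in place of the diffusion. Scale functions for general processes with one-sided jumps are developed in \citet{Noba} and \citet{NY}, and stopping problems with general rewards in the L\'evy case in \citet{EK}. The link between common eigenfunctions and commutation is classical for differential operators (\citet{BC}). The crash distributions that we construct are the known quasi-stationary distributions of a diffusion (\citet{CMS}), and the displayed condition is that of \citet{Muckenhoupt} for Hardy's inequality. What is new is their role in the present problem, and in particular the necessity of the condition.

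The study proceeds as follows. Section 2 fixes the setting. Section 3 proves the commutation theorem, and Section 4 derives the adjusted rate and compares the stopping values. Sections 5 and 6 treat growing and mean reverting dynamics. Section 7 contains examples and Section 8 concludes.

\section{The Setting and Standing Assumptions}

Let $\I=(a,b)\subseteq\mathbb{R}$. By a \emph{spectrally negative process} we mean a Hunt process $X$ on $\I$ with infinite lifetime and no upward jumps, such that $\tau_y=\inf\{t\ge0:X_t\ge y\}$ is finite with positive probability from every $x<y$. By the strong Markov property, for each $r>0$ there is a positive increasing function $\psi_r$, unique up to a constant factor, with
\begin{equation}\label{laplace}
\E_x[e^{-r\tau_y}]=\psi_r(x)/\psi_r(y),\qquad x\le y.
\end{equation}
We write $R_rh(x)=\E_x\int_0^\infty e^{-rt}h(X_t)\,dt$ for the resolvent. For a continuous payoff $g$ we put
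\[
V_r(x)=\sup_\tau\E_x[e^{-r\tau}g(X_\tau);\tau<\infty].
\]

By a \emph{diffusion} we mean a process $Y$ on $\I$ with generator
\[
\A=\frac12\sigma^2(x)\frac{d^2}{dx^2}+\mu(x)\frac{d}{dx},
\]
where $\mu$ and $\sigma>0$ are continuous. Let $S$ be its scale function, $m(dx)=2\,dx/(\sigma^2(x)S'(x))$ its speed measure, and $D=d/dS$. Every diffusion in this study is assumed to satisfy the following condition.
\begin{description}
\item[(B)] The boundary $a$ is natural. The boundary $b$ is natural, or it is entrance and $\int^bS^2\,dm=\infty$.
\end{description}
The second alternative is there to include the logistic model. Objects belonging to $Y$ carry a tilde. Thus $\tp_\theta$ and $\tf_\theta$ are the increasing and decreasing positive solutions of $\A u=\theta u$, normalized by $\tf_\theta D\tp_\theta-\tp_\theta D\tf_\theta=1$.

We use the following standard facts (\citet{BS}, Chapter II). At $a$, both $\tp_\theta$ and $D\tp_\theta$ tend to $0$, while $\tf_\theta$ and $-D\tf_\theta$ tend to $\infty$. The symmetric statements hold at $b$ if it is natural. If $b$ is entrance, then $\tp_\theta(b-)=\infty$ and $\tf_\theta(b-)>0$. The resolvent $\tR_\theta$ has the $m$-density
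\[
G_\theta(x,y)=\tp_\theta(x\wedge y)\tf_\theta(x\vee y),
\]
which is the Laplace transform of the transition density. For bounded $h$, the function $u=\tR_\theta h$ has a locally Lipschitz derivative and satisfies $(\theta-\A)u=h$ almost everywhere. It is $C^2$ on open sets where $h$ is continuous.

\begin{definition}
A spectrally negative process $X$ is \emph{discount equivalent} to a diffusion $Y$ if, for every $r$ in some nonempty open interval, there is a $\theta(r)>0$ such that $\psi_r$ is a constant multiple of $\tp_{\theta(r)}$.
\end{definition}

By \eqref{laplace}, proportionality of $\psi_r$ and $\tp_\theta$ means that every rule $\tau_y$ has the same value in the two models for every payoff. It also follows from the apparently weaker requirement that the best thresholds agree, that is, that $g/\psi_r$ and $g/\tp_\theta$ have the same maximizers for all continuous nondecreasing $g$. Indeed, for $g=\min\{\tp_\theta,\tp_\theta(y),2\tp_\theta-\tp_\theta(x)\}$ this requirement says that $\tp_\theta/\psi_r$ is constant on $[x,y]$.

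Let $\lambda>0$, and let $Q$ be a weakly continuous Markov kernel on $\I$, different from the identity, with $Q(x,(a,x])=1$. The corresponding \emph{jump extension} of $Y$ moves like $Y$, except that at the times of an independent Poisson process of rate $\lambda$ its state $x$ is replaced by a draw from $Q(x,\cdot)$. It is a spectrally negative process with generator $\G=\A+\lambda(Q-1)$, and conditioning on the first Poisson time gives
\begin{equation}\label{firstjump}
R_r=\tR_{r+\lambda}+\lambda\tR_{r+\lambda}QR_r .
\end{equation}
In the model of \citet{AMR}, $Y$ is the associated continuous diffusion and $Q(x,\cdot)$ is the law of $x+\gamma(x,Z)$, where $Z$ is the mark of a jump. This kernel is weakly continuous when $\gamma$ is continuous in $x$. The following elementary lemma shows that their hypothesis (A1) is then automatic.

\begin{lemma}\label{smooth}
For a jump extension, $\psi_r\in C^2(\I)$ and $\G\psi_r=r\psi_r$. Every positive increasing $C^2$ solution of this equation is a multiple of $\psi_r$.
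\end{lemma}
\begin{proof}
Fix $y$ and let $u=\min\{\psi_r/\psi_r(y),1\}$. Conditioning on the first Poisson time, for $x\le y$,
\[
u(x)=\tE_x[e^{-(r+\lambda)\tau_y}]+\lambda\tE_x\int_0^{\tau_y}e^{-(r+\lambda)t}Qu(Y_t)\,dt .
\]
The right side is $\lambda\tR_{r+\lambda}Qu$ plus a multiple of $\tp_{r+\lambda}$. Hence $u$ is continuous, and so is $Qu$. It follows that $u$ is $C^2$ on $(a,y)$ and that $(r+\lambda-\A)u=\lambda Qu$ there. A positive increasing solution is bounded on $(a,y]$, so the last assertion follows from Dynkin's formula at $\tau_y$, as in Lemma 2.1 of \citet{AMR}.
\end{proof}

\section{Discount Equivalence and Commutation}

We first split the resolvent of a spectrally negative process into a term of rank one and a one-sided kernel. The latter is an operator form of the scale function in \citet{Noba}. For $y<x$ and Borel $h\ge0$ put
\[
U(y,x)h=\frac1{\psi_r(y)}\E_y\int_0^{\tau_x}e^{-rt}h(X_t)\,dt .
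\]
The strong Markov property gives $U(y',x)=U(y',y)+U(y,x)$ for $y'<y<x$, and
\begin{equation}\label{mono}
\frac{R_rh(y)}{\psi_r(y)}=U(y,x)h+\frac{R_rh(x)}{\psi_r(x)} .
\end{equation}
The increasing limits
\[
W_rh(x)=\psi_r(x)\lim_{y\downarrow a}U(y,x)h,\qquad n_r(h)=\lim_{y\downarrow a}\frac{R_rh(y)}{\psi_r(y)}
\]
therefore define a positive kernel, with $W_r(x,\cdot)$ carried by $(a,x)$, and a measure $n_r$. If $h$ is bounded and vanishes on $(a,w)$, then $n_r(h)=R_rh(w)/\psi_r(w)$ is finite and
\begin{equation}\label{split}
R_rh=n_r(h)\psi_r-W_rh,
\end{equation}
where $W_rh$ is locally bounded and vanishes on $(a,w]$.

Let $r'>r$. On $\{t<\tau_x\}$, the quantity $\psi_{r'}(X_t)/\psi_{r'}(x)$ is the conditional expectation of $e^{-r'(\tau_x-t)}$. Hence
\[
\E_y\int_0^{\tau_x}e^{-rt}\psi_{r'}(X_t)\,dt=\psi_{r'}(x)\,\frac{\E_y[e^{-r\tau_x}-e^{-r'\tau_x}]}{r'-r},
\]
and so
\begin{equation}\label{eigen}
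(r'-r)W_r\psi_{r'}=\psi_{r'}-\psi_r\lim_{y\downarrow a}\frac{\psi_{r'}(y)}{\psi_r(y)} .
\end{equation}

All of this applies to $Y$. For complex $q$, let $s_q(y,\cdot)$ solve $\A u=qu$ with $u(y)=0$ and $Du(y)=1$. For $q>0$ we have $s_q(y,x)=\tp_q(x)\tf_q(y)-\tf_q(x)\tp_q(y)$, and the formula for $G_q$ gives
\[
\tW_q(x,dy)=s_q(y,x)\mathbf{1}_{\{y<x\}}m(dy),\qquad \tilde n_q(dy)=\tf_q(y)m(dy).
\]

We need two lemmas on diffusions. The first says that a passage time law determines the initial distribution. For probability measures this goes back to \citet{Rogers}; see also \citet{YY}. We include a proof because our measures may be infinite.

\begin{lemma}\label{unique}
Let $z\in\I$, and let $\nu_1,\nu_2$ be measures on $(a,z]$ with $\int\tp_q\,d\nu_1=\int\tp_q\,d\nu_2<\infty$ for uncountably many $q>0$. Then $\nu_1=\nu_2$.
\end{lemma}
\begin{proof}
Put $\nu=\nu_1-\nu_2$. Choose one of the given rates, $q_0$, such that the others have an accumulation point in $(q_0,\infty)$. The function $q\mapsto\int\tE_y[e^{-q\tau_z}]\,\nu(dy)$ is analytic for $\operatorname{Re}q>q_0$, so $\int\tp_q\,d\nu=0$ for all $q>q_0$.

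Fix $w\in(a,z)$. Since $G_q(y,w)=\tp_q(y)\tf_q(w)-s_q(w,y)\mathbf{1}_{\{y>w\}}$, we obtain
\[
\Phi(q):=\int_{(w,z]}s_q(w,y)\,\nu(dy)=-\int G_q(y,w)\,\nu(dy),\qquad q>q_0 .
\]
By successive approximation, the coefficient of $q^j$ in $s_q(w,y)$ is at most $C^{j+1}/(j!)^2$ for $y\in[w,z]$. Thus $\Phi$ is entire of order at most $1/2$. The right side is analytic and bounded for $\operatorname{Re}q>q_0$, because there
\[
|G_q(y,w)|\le G_{q_0}(y,w)\le\tp_{q_0}(y)\tf_{q_0}(w).
\]
It tends to zero as $q\to\infty$. By the Phragm\'en--Lindel\"of theorem, $\Phi$ is also bounded on the complementary half-plane, and so it vanishes identically. At $q=0$ this reads $\int(S(y)-S(w))^+\nu(dy)=0$. As $w$ is arbitrary, $\nu=0$.
\end{proof}

\begin{lemma}\label{boundary}
If $q>\theta>0$, then $\tp_q/\tp_\theta\to0$ at $a$. Moreover, $\sup_x\tR_\theta\tp_\theta(x)=\infty$.
\end{lemma}
\begin{proof}
Write $\psi=\tp_\theta$ and $\varphi=\tf_\theta$. We claim that $\int_a\psi\varphi\,dm=\infty$. The function $\rho=\varphi D\psi=1+\psi D\varphi$ takes values in $(0,1)$, and
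\[
d\rho=\theta\psi\varphi\,dm-(1-\rho)\,d\log\psi,\qquad \theta\psi\varphi\,dm=\rho\,d\log D\psi .
\]
If the claim fails, then $\int_a\rho\,d\log D\psi$ and $\int_a(1-\rho)\,d\log\psi$ are both finite, and $\rho$ has a limit at $a$. Then $\log D\psi$ or $\log\psi$ has a finite limit at $a$, which is impossible at a natural boundary.

By \eqref{eigen}, the limit of $\tp_q/\psi$ at $a$ exists and $\tW_\theta\tp_q(x)$ is finite. Since $s_\theta(y,x)\sim\psi(x)\varphi(y)$ as $y\downarrow a$, the claim forces the limit to be zero. Finally,
\[
\tR_\theta\psi(x)=\varphi(x)\int_a^x\psi^2\,dm+\psi(x)\int_x^b\psi\varphi\,dm .
\]
If $b$ is natural, the second integral is infinite by the same claim at $b$. If $b$ is entrance, then $\varphi(b-)>0$, and $\psi$, being increasing and convex in $S$, dominates a positive multiple of $S$ near $b$. The first term is then unbounded by (B).
\end{proof}

We can now characterize discount equivalence.

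\begin{theorem}\label{commute}
For a spectrally negative process $X$ and a diffusion $Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is discount equivalent to $Y$.
\item[(ii)] $R_r\tR_\theta=\tR_\theta R_r$ for all $r,\theta>0$.
\item[(iii)] For all sufficiently large $r$ there is a $\theta(r)>0$ such that $\psi_r$ is a multiple of $\tp_{\theta(r)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), on an interval $J$, and normalize so that $\psi_r=\tp_{\theta(r)}$ for $r\in J$. The ratios in \eqref{laplace} decrease strictly in the rate, so $\theta(\cdot)$ is strictly increasing. Fix $r\in J$ and $\theta=\theta(r)$. We drop these two subscripts and write $\psi=\psi_r$, $\varphi=\tf_\theta$.

For $r'\in J$ with $r'>r$, equation \eqref{eigen} and Lemma \ref{boundary} give
\[
W\psi_{r'}=\frac{\psi_{r'}}{r'-r},\qquad \tW\psi_{r'}=\frac{\psi_{r'}}{\theta(r')-\theta}.
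\]
The measures $W\tW(x,\cdot)$ and $\tW W(x,\cdot)$ on $(a,x)$ thus assign the same finite integral to each $\tp_{\theta(r')}$. By Lemma \ref{unique},
\begin{equation}\label{WW}
W\tW=\tW W .
\end{equation}

Let $\mathcal{H}$ be the space of continuous $h$ with compact support and $\int h\psi\,dm=\int h\varphi\,dm=0$. For $h\in\mathcal{H}$, the function $\tR h=-\tW h$ has compact support. By \eqref{split} and \eqref{WW}, the bounded function $u=R\tR h$ satisfies
\[
u=n(\tR h)\psi+\tW Wh .
\]
Since $Wh$ is locally bounded and vanishes near $a$, variation of constants shows that $u$ has a locally Lipschitz derivative and
\[
(\theta-\A)u=-Wh=Rh-n(h)\psi\quad\text{almost everywhere.}
\]
Let $\zeta_j\uparrow\infty$ be the exit times of $Y$ from compact intervals increasing to $\I$. It\^o's formula gives
\[
u(x)=\tE_x[e^{-\theta\zeta_j}u(Y_{\zeta_j})]+\tE_x\int_0^{\zeta_j}e^{-\theta t}Rh(Y_t)\,dt-n(h)\,\tE_x\int_0^{\zeta_j}e^{-\theta t}\psi(Y_t)\,dt .
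\]
All terms other than the last are bounded uniformly in $x$ and $j$, whereas $\tR\psi$ is unbounded by Lemma \ref{boundary}. Therefore
\begin{equation}\label{nh}
n(h)=0\qquad\text{for all }h\in\mathcal{H},
\end{equation}
and letting $j\to\infty$ yields $R\tR h=\tR Rh$.

The finite signed measure $(R\tR-\tR R)(x,\cdot)$ thus annihilates $\mathcal{H}$, and so it equals $(c_1\varphi+c_2\psi)m$ for some constants. Near $a$, the measure $\theta\psi\,dm=d(D\psi)$ is finite and $\theta\varphi\,dm=d(D\varphi)$ is infinite. Hence $c_1=0$. The total mass is zero because both processes have infinite lifetime, so $c_2=0$. This proves (ii) for one pair of rates. The expansion $R_{r'}=\sum_{j\ge0}(r-r')^jR_r^{j+1}$ for $|r-r'|<r$, and its analogue for $\tR$, extend it step by step to all pairs.

Assume (ii). Fix $r>0$ and $z\in\I$. Take a nonzero $u\ge0$ in $C^2$ with compact support in $(z,b)$, and put $h=(1-\A)u$. Then $u=\tR_1h$, so $R_ru=\tR_1R_rh$. On $(a,z)$ we have $R_ru=n_r(u)\psi_r$ and $R_rh=n_r(h)\psi_r$. Here $n_r(u)>0$, since $X$ is right-continuous and hits each higher level with positive probability. Consequently $\psi_r$ is continuous on $(a,z)$, hence $C^2$ there, and $\A\psi_r=\theta(r)\psi_r$ with $\theta(r)=1-n_r(h)/n_r(u)$. As $z$ is arbitrary, this equation holds on $\I$.

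If $\theta(r)\le0$, then $\psi_r$ is positive and concave in $S$, so for fixed $w<x<y$
\[
\frac{\psi_r(x)}{\psi_r(y)}\ge\frac{S(x)-S(w)}{S(y)-S(w)} .
\]
The left side tends to zero as $r\to\infty$. Hence $\theta(r)>0$ for large $r$, and $\psi_r$, being bounded near $a$, is a multiple of $\tp_{\theta(r)}$. This is (iii), which implies (i).
\end{proof}

Theorem \ref{commute} is a statement about the whole dynamics, although the definition involves only upward passage times. The classical examples satisfy it because convolutions commute.

\section{The Risk Adjusted Discount Rate}

Let $X$ be a jump extension of $Y$. The \emph{recovery time} $T_x\in[0,\infty]$ is the time that $Y$ needs to reach $x$ from the initial distribution $Q(x,\cdot)$. Its Laplace transform is
\[
f_x(\theta)=\E[e^{-\theta T_x}]=Q\tp_\theta(x)/\tp_\theta(x).
\]

\begin{theorem}\label{recovery}
For a jump extension $X$ of $Y$, the following are equivalent.
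\begin{enumerate}
\item[(i)] $X$ is discount equivalent to $Y$.
\item[(ii)] The law of $T_x$ does not depend on $x$.
\item[(iii)] $Q\tR_\theta=\tR_\theta Q$ for all $\theta>0$.
\end{enumerate}
In that case $Q$ is determined by $Y$ and the common law. If $f$ is the Laplace transform of this law, then for every $r>0$ the function $\psi_r$ is a multiple of $\tp_{\theta(r)}$, where $\theta(r)\in(r,r+\lambda)$ is the unique positive root of
\begin{equation}\label{rate}
\theta=r+\lambda(1-f(\theta)).
\end{equation}
\end{theorem}
\begin{proof}
We have $\G\tp_\theta(x)=(\theta-\lambda+\lambda f_x(\theta))\tp_\theta(x)$. By Lemma \ref{smooth}, $\psi_r$ is a multiple of $\tp_\theta$ exactly when $\theta-\lambda+\lambda f_x(\theta)=r$ for all $x$. Under (i), the transforms $f_x$ therefore agree at uncountably many points, which gives (ii).

Under (ii), the function $\theta-\lambda+\lambda f(\theta)$ is convex, has a nonpositive limit at zero and tends to infinity. It thus takes each value $r>0$ exactly once. This gives (i) and \eqref{rate}, and the bounds on $\theta(r)$ follow from $0<f<1$. Lemma \ref{unique} shows that $f$ determines $Q$.

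If (iii) holds, iterating \eqref{firstjump} shows that $R_r$ commutes with $\tR_\theta$, and Theorem \ref{commute} gives (i). Conversely, assume (i) and put $C=Q\tR_\theta-\tR_\theta Q$. Theorem \ref{commute} and \eqref{firstjump} give $\tR_{r+\lambda}CR_r=0$. For bounded continuous $h$, the function $CR_rh$ is bounded and continuous, and therefore zero. Since $rR_rh\to h$ boundedly as $r\to\infty$, we get $Ch=0$.
\end{proof}

Under condition (ii) a crash acts as a random delay, and the premium in \eqref{rate} is the intensity times the expected proportional loss caused by that delay. The equation is the classical busy period equation of a single-server queue. Several rates are needed in order to reach condition (ii). For any $Y$ and any $\theta>\lambda/2$, the jump which halves $\tp_\theta$ makes the adjustment exact at the single rate $r=\theta-\lambda/2$.

We now pass from threshold rules to arbitrary stopping times. Assume that the conditions of Theorem \ref{recovery} hold, fix $r>0$, and let $\theta=\theta(r)$. Define the positive kernel
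\[
Hh(x)=\lambda\int Q(x,dy)\,\tE_y\int_0^{\tau_x}e^{-\theta t}h(Y_t)\,dt .
\]
It is carried by $(a,x)$. By the strong Markov property, $H=\lambda(Q-f(\theta))\tR_\theta$ on bounded functions. In particular, $H1=1-r/\theta$ by \eqref{rate}.

\begin{theorem}\label{values}
Assume the conditions of Theorem \ref{recovery}. Then $R_r=\tR_\theta\sum_{j\ge0}H^j$, and $V_r\ge\tilde V_\theta$ for every continuous payoff.

Suppose in addition that $v=\tilde V_\theta$ has a locally Lipschitz derivative, and that $v$ and $p=(\theta-\A)v$ are bounded on each $(a,x]$. Then $V_r=\tilde V_\theta$ if and only if $p\ge Hp$ almost everywhere.
\end{theorem}
\begin{proof}
Since $r+\lambda-\theta=\lambda f(\theta)$, the resolvent equation gives
\[
\tR_\theta=\tR_{r+\lambda}\bigl(1+\lambda f(\theta)\tR_\theta\bigr)=\tR_{r+\lambda}(1-H)+\lambda\tR_{r+\lambda}Q\tR_\theta .
\]
By \eqref{firstjump}, $R_r(1-H)$ solves the same equation as $\tR_\theta$. The operator $\lambda\tR_{r+\lambda}Q$ has norm less than one, so $\tR_\theta=R_r(1-H)$. As $H1<1$, the factorization follows.

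The value $V_r$ is the least $r$-excessive majorant of $g^+$ for $X$, and likewise for $\tilde V_\theta$ (\citet{Shiryaev}, Chapter 3). An $r$-excessive function is an increasing limit of potentials $R_rh$ with $h\ge0$ (\citet{BG}, Section II.2). By the factorization, these potentials are $\theta$-excessive for $Y$. Hence so is $V_r$, and $V_r\ge\tilde V_\theta$.

Under the additional assumptions, Dynkin's formula gives
\[
v(y)=\tE_y\int_0^{\tau_x}e^{-\theta t}p(Y_t)\,dt+v(x)\frac{\tp_\theta(y)}{\tp_\theta(x)},\qquad y\le x .
\]
Integrating against $Q(x,dy)$ yields $\lambda(Q-f(\theta))v=Hp$, that is, $(r-\G)v=p-Hp$. Thus
\[
e^{-rt}v(X_t)+\int_0^te^{-rs}(p-Hp)(X_s)\,ds
\]
is a local martingale. If $p\ge Hp$ almost everywhere, then $e^{-rt}v(X_t)$ is a nonnegative supermartingale, and $v\ge g$ implies $v\ge V_r$. Conversely, if $v=V_r$, this process is a supermartingale, so $(p-Hp)(X_s)\ge0$ for almost all $s$, almost surely. Since $R_r\ge\tR_{r+\lambda}$ and the latter has a positive density, $p\ge Hp$ almost everywhere.
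\end{proof}

The lower bound improves the bound $\tilde V_{r+\lambda}$ of \citet{AMR} within this class. The criterion for equality has a simple sufficient form.

\begin{corollary}\label{solve}
Assume the conditions of Theorem \ref{recovery}. Let $g\in C^2(\I)$ be nondecreasing, and let $g/\tp_\theta$ attain a positive maximum at $x^*$. If $(\theta-\A)g$ is nondecreasing on $[x^*,b)$, then $\tau_{x^*}$ is optimal in both problems and
\[
V_r(x)=\tilde V_\theta(x)=\begin{cases}g(x^*)\,\tp_\theta(x)/\tp_\theta(x^*),&x<x^*,\\ g(x),&x\ge x^*.\end{cases}
\]
\end{corollary}
\begin{proof}
Let $v$ be the right side. It is the value of $\tau_{x^*}$ in both problems, and it dominates $g^+$. The first and second order conditions at $x^*$ show that $v$ is $C^1$ and that $(\theta-\A)g(x^*)\ge0$. Thus $p=(\theta-\A)v$ is nonnegative and nondecreasing. Nonnegativity gives $v=\tilde V_\theta$ by It\^o's formula. Monotonicity gives $Hp\le(1-r/\theta)p\le p$, so Theorem \ref{values} applies.
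\end{proof}

\section{Diffusions Admitting an Exact Adjustment}

Condition (ii) of Theorem \ref{recovery} requires an inverse first passage problem to be solvable at every level with the same data. We now determine when this is possible with a finite mean. Put
\[
M(x)=m((a,x)),\qquad \bar S(x)=S(b)-S(x),\qquad B=\sup_{x\in\I}M(x)\bar S(x).
\]
For $\eta>0$, let $c_\eta(y,\cdot)$ solve $\A u=-\eta u$ with $u(y)=1$ and $u'(y)=0$.

\begin{theorem}\label{hardy}
For a diffusion $Y$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some jump extension of $Y$ is discount equivalent to $Y$ and has a finite mean recovery time.
\item[(ii)] Some jump extension of $Y$ satisfies $\sup_x\E[T_x]<\infty$ and $\sup_x\E[e^{-T_x}]<1$.
\item[(iii)] $B<\infty$.
\end{enumerate}
If these hold and $0<\eta\le1/(4B)$, then
\begin{equation}\label{kernel}
Q_\eta(x,(a,y])=c_\eta(y,x),\qquad y\le x,
\end{equation}
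defines a weakly continuous Markov kernel whose recovery times are exponential with rate $\eta$. For every $\lambda>0$, the resulting jump extension is discount equivalent to $Y$, with
\begin{equation}\label{explicit}
\theta(r)=\frac12\Bigl(r+\lambda-\eta+\sqrt{(r+\lambda-\eta)^2+4r\eta}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{recovery} shows that (i) implies (ii).

Assume (ii). Choose $C<\infty$ and $\delta\in(0,1/2)$ with $\E[T_x]\le C$ and $\E[e^{-T_x}]\le1-2\delta$ for all $x$. Some upward passage time of $Y$ has finite mean. Hence $S(a)=-\infty$, $M$ is finite, and
\[
\tE_y[\tau_x]=\ell(x)-\ell(y)\quad\text{for }y\le x,\qquad\text{where }d\ell=M\,dS .
\]
We use $\xi=\log\tp_1(x)$, which maps $\I$ onto $\mathbb{R}$, as the coordinate. Since $D\tp_1(x)=\int_a^x\tp_1\,dm$,
\[
\frac{d\xi}{dS}=M_1(\xi):=\int_{-\infty}^\xi e^{u-\xi}\,dM(u),\qquad \frac{d\ell}{d\xi}=\frac{M(\xi)}{M_1(\xi)} .
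\]
A jump from $\xi$ lands in $(-\infty,\xi-\delta]$ with probability at least $\delta$. Otherwise we would have $\E[e^{-T_x}]>(1-\delta)e^{-\delta}>1-2\delta$. The bound on the mean now gives
\begin{equation}\label{block}
\ell(\xi)-\ell(\xi-\delta)\le C/\delta\qquad\text{for all }\xi .
\end{equation}

Choose $\varepsilon,L>0$ with $\delta/(e^{-L}+\varepsilon)>C/\delta$. We claim that
\[
M(\xi+L+\delta)>(1+\varepsilon)M(\xi)\qquad\text{for all }\xi .
\]
If this fails at $\xi$, then $M_1\le(e^{-L}+\varepsilon)M(\xi)$ on $[\xi+L,\xi+L+\delta]$. So $\ell$ increases by at least $\delta/(e^{-L}+\varepsilon)$ on that interval, contrary to \eqref{block}. By \eqref{block} again, the increase of $\ell$ on any interval of length $L+\delta$ is at most a constant $C'$. Therefore
\[
\bar S(\xi)=\int_\xi^\infty\frac{d\ell}{M}\le\frac{C'}{M(\xi)}\sum_{j\ge0}(1+\varepsilon)^{-j},
\]
which is (iii).

Assume (iii), and let $0<\eta\le1/(4B)$. Write $c=c_\eta$ and $s=s_{-\eta}$. We first show that $c(y,x)>0$ for $x\ge y$. Up to the first zero of $c(y,\cdot)$, the function $w=-Dc(y,\cdot)/c(y,\cdot)$ satisfies
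\[
w(x)=\eta\,m((y,x))+\int_y^xw^2\,dS .
\]
As long as $w\le1/(2\bar S)$ on $[y,x]$, this gives
\[
w(x)\le\frac{\eta B}{\bar S(x)}+\frac1{4\bar S(x)}-\frac1{4\bar S(y)}<\frac1{2\bar S(x)} .
\]
Thus $w$ never reaches $1/(2\bar S)$. Since $w$ would blow up at a zero of $c(y,\cdot)$, there is no such zero.

Now fix $x$ and regard $c$ and $s$ as functions of $y\le x$. Writing both in a basis of solutions with unit Wronskian shows that
\[
Ds=-c,\qquad dc=\eta s\,dm,\qquad s(x)=0,\qquad c(x)=1 .
\]
So $s$ is positive and decreasing on $(a,x)$, $c$ is increasing, and $\int_a^xs\,dm\le1/\eta$. Moreover, $s(y)\ge c(a+)(S(x)-S(y))$, while $\int_a^x(S(x)-S(y))\,m(dy)=\infty$ because $a$ is natural. Hence $c(a+)=0$. Thus \eqref{kernel} defines a Markov kernel with $m$-density $\eta s$. It is weakly continuous because its distribution function is jointly continuous.

For $\theta>0$, Green's formula gives
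\[
(\theta+\eta)\int_y^xs\,\tp_\theta\,dm=\tp_\theta(x)-c(y)\tp_\theta(y)-s(y)D\tp_\theta(y).
\]
The last two terms vanish as $y\downarrow a$. For the last one, use the monotonicity of $s$:
\[
s(y)D\tp_\theta(y)=\theta s(y)\int_a^y\tp_\theta\,dm\le\theta\tp_\theta(y)\int_a^ys\,dm\le\frac\theta\eta\,\tp_\theta(y).
\]
Consequently $Q_\eta\tp_\theta=\frac{\eta}{\eta+\theta}\tp_\theta$, so every $T_x$ is exponential with rate $\eta$. Theorem \ref{recovery} gives (i), and solving \eqref{rate} gives \eqref{explicit}.
\end{proof}

Condition (ii) asks only that recovery times be of comparable size in all states. The theorem says that whenever this can be arranged, they can also be made exactly exponential. The measure $Q_\eta(x,\cdot)$ is a quasi-stationary distribution of $Y$ killed at $x$ (cf.\ \citet{CMS}, Chapter 6).

Mixing two kernels with state-independent recovery laws mixes these laws, and composing the kernels convolves them. When $B<\infty$, every finite mixture of convolutions of exponential laws with rates at most $1/(4B)$ is therefore a recovery law. The resulting jump diffusions form an infinite-dimensional family to which Corollary \ref{solve} applies.

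\section{Mean Reverting Dynamics}

We turn to positive recurrent diffusions, that is, to the case $m(\I)<\infty$. Spectral terms refer to the self-adjoint generator of $Y$ in $L^2(m)$.

\begin{theorem}\label{rigid}
Let $Y$ be a positive recurrent diffusion.
\begin{enumerate}
\item[(A)] No jump extension of $Y$ is discount equivalent to $Y$.
\item[(B)] If the spectrum of $Y$ is simple, then every spectrally negative process which is discount equivalent to $Y$ has the law of $(Y_{ct})_{t\ge0}$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize $m$ to be a probability measure. It is the only invariant probability of $\theta\tR_\theta$, so every Markov kernel which commutes with $\tR_\theta$ preserves it.

(A) Discount equivalence would give $mQ=m$ by Theorem \ref{recovery}. For a bounded, continuous and strictly increasing $h$, the continuous function $h-Qh\ge0$ would then have integral zero. This forces $Q$ to be the identity.

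(B) Fix $r$ in the interval of equivalence, and let $\theta=\theta(r)$ and $\psi=\psi_r=\tp_\theta$. By Theorem \ref{commute}, $rR_r$ preserves $m$, so it is a contraction of $L^2(m)$. It commutes with the self-adjoint operator $\tR_\theta$, whose spectrum is simple, and is therefore a Borel function of $\tR_\theta$. Both operators preserve real functions, so this Borel function may be taken real. Hence the measure $m(dx)R_r(x,dy)$ is symmetric.

By \eqref{nh}, $n_r=(c_1\tf_\theta+c_2\psi)m$ for some constants. By \eqref{split}, $R_r(x,dy)=\psi(x)n_r(dy)$ on $[x,b)$. Symmetry now determines the kernel below the diagonal. For continuous $h\ge0$ with compact support,
\[
R_rh=c_1\tR_\theta h+c_2\psi\int\psi h\,dm\qquad\text{almost everywhere.}
\]
Since $\psi$ is unbounded, $c_2=0$. By \eqref{mono}, $R_rh/\psi$ is monotone. As it agrees almost everywhere with a continuous function, the equality holds everywhere. Comparing total masses gives $R_r=(\theta/r)\tR_\theta$. This is the $r$-resolvent of $(Y_{ct})$ with $c=r/\theta$, and one resolvent operator determines the law of the process.
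\end{proof}

Together with Theorem \ref{hardy}, this gives a dichotomy which needs no assumption on the mean recovery time.

\begin{corollary}
Suppose that $S(a)=-\infty$ and that zero is not in the essential spectrum of $Y$. Then some jump extension of $Y$ is discount equivalent to $Y$ if and only if $Y$ is transient.
\end{corollary}
\begin{proof}
If $m(\I)<\infty$, then $Y$ is recurrent and Theorem \ref{rigid} applies. Otherwise zero is not an eigenvalue, since an eigenfunction would have zero energy and be constant. Hence $\int u^2\,dm\le C\int(Du)^2\,dS$ for Lipschitz $u$ with compact support. Take $u$ equal to one on $[y,x]$, zero outside $(w,z)$, and linear in $S$ in between. Letting $w\downarrow a$ gives $m((y,x))(S(z)-S(x))\le C$. Thus $B<\infty$, $Y$ is transient, and Theorem \ref{hardy} applies.
\end{proof}

One might try to avoid Theorem \ref{rigid}(A) by comparing a jump diffusion with a diffusion other than its continuous part. Apart from the unit of time, this adds only one parameter, which plays the role of a constant market price of risk.

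\begin{lemma}\label{price}
Let $X$ be a jump extension of a diffusion with coefficients $\sigma_0,\mu_0$. If $X$ is discount equivalent to a diffusion $Y$ with coefficients $\sigma,\mu$, then there are constants $c>0$ and $\kappa\in\mathbb{R}$ such that
\[
\sigma^2=c\sigma_0^2,\qquad \mu=c(\mu_0-\kappa\sigma_0).
\]
\end{lemma}
\begin{proof}
By Theorem \ref{commute} we may take $\psi_r=\tp_\theta$ with $\theta=\theta(r)$ for all large $r$, and $\theta\to\infty$ as $r\to\infty$ by \eqref{laplace}. The positive function $w=\psi_r'/\psi_r$ solves $w'=2(\theta-\mu w)/\sigma^2-w^2$.

We first recall why $w(x)\sim w_\theta:=\sqrt{2\theta}/\sigma(x)$ for each fixed $x$. Given $\varepsilon\in(0,1)$, there are $\delta,\delta'>0$ such that, on $[x-\delta,x]$ and for large $\theta$, we have $w'\ge\delta'\theta$ where $w\le(1-\varepsilon)w_\theta$, and $w'\le-\delta'w^2$ where $w\ge(1+\varepsilon)w_\theta$. So $w$ enters the band between these two levels within a distance $O(\theta^{-1/2})$ of $x-\delta$, and remains there up to $x$.

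Lemma \ref{smooth} gives a second equation for $\psi_r$. With $\vartheta=r+\lambda-\lambda Q\psi_r/\psi_r\in[r,r+\lambda]$, elimination of $\psi_r''$ yields
\[
\frac{\vartheta-\mu_0w}{\sigma_0^2}=\frac{\theta-\mu w}{\sigma^2}.
\]
Dividing by $\theta$ shows that $\sigma_0^2/\sigma^2=\lim r/\theta$ is constant. After a constant change of the speed of $Y$ we may assume $\sigma=\sigma_0$. Then $(\mu_0-\mu)w=r-\theta+O(1)$, so $(\mu_0-\mu)/\sigma_0=\lim(r-\theta)/\sqrt{2\theta}$ is constant as well.
\end{proof}

\begin{theorem}\label{standard}
Let $\beta,\varsigma>0$ and $\alpha\in\mathbb{R}$. Neither of the following processes is discount equivalent to any diffusion:
\begin{enumerate}
\item[(A)] a jump extension of the Ornstein--Uhlenbeck diffusion on $\mathbb{R}$, with drift $\alpha-\beta x$ and volatility $\varsigma$;
\item[(B)] a jump extension of the logistic diffusion on $(0,\infty)$, with drift $x(\alpha-\beta x)$ and volatility $\varsigma x$, provided that the extension has a stationary distribution.
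\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the extension $X$ is discount equivalent to $Y$. By Lemma \ref{price}, $Y$ is again of Ornstein--Uhlenbeck or logistic type, respectively. It suffices to show that $Y$ is positive recurrent with simple spectrum, for then Theorem \ref{rigid} says that $X$ has no jumps. In case (A) this is classical, the eigenfunctions being Hermite polynomials.

In case (B), let $\pi$ be the stationary law of $X$. It is the only invariant probability of $rR_r$, because by \eqref{firstjump} this kernel dominates one with a positive density. By Theorem \ref{commute}, $\pi$ is also invariant for $Y$, so $Y$ is positive recurrent. For the logistic diffusion, $S$ is comparable to $S'$ near infinity and grows exponentially. Thus $\int^\infty S\,dm<\infty$ and $\int^\infty S^2\,dm=\infty$. By the first relation, the Green operator of $Y$ on $(z,\infty)$, killed at $z$, has finite trace. We now use the theorem of Kac (see \citet{Gilbert}): the spectrum on $(a,b)$ is simple if the Dirichlet restriction to one of $(a,z)$ and $(z,b)$ has no absolutely continuous spectrum. This completes the proof.
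\end{proof}

For these two standard models, no choice of drift and volatility can replace the jumps over an interval of discount rates, even if the rate is adjusted as well.

\section{Explicit Illustrations}

Both illustrations use the diffusion $Y^c$ on $\mathbb{R}$ with unit volatility and drift $c-\tanh x$, where $c\ge0$. Its boundaries are natural. Put $k_\pm=\sqrt{(c\pm1)^2+2\theta}$. The substitution $z=-e^{2x}$ reduces $\A u=\theta u$ to the hypergeometric equation and gives
\begin{equation}\label{hyper}
\tp_\theta(x)=e^{(k_+-c-1)x}\,{}_2F_1\Bigl(\frac{k_+-k_-}2-1,\ \frac{k_++k_-}2-1;\ 1+k_+;\ -e^{2x}\Bigr).
\end{equation}

\subsection{Decelerating Growth}

If a diffusion on $\mathbb{R}$ has unit volatility and drift at least $\mu_*>0$, then $M\le1/(\mu_*S')$ and $\bar S\le S'/(2\mu_*)$. Hence $B\le1/(2\mu_*^2)$, and Theorem \ref{hardy} applies to every $\eta\le\mu_*^2/2$.

Take $Y^c$ with $c>1$, whose growth rate falls from $c+1$ to $c-1$, and let $0<\eta\le(c-1)^2/2$. Add crashes with kernel $Q_\eta$ at any intensity $\lambda$. The resulting jump diffusion has constant volatility and nonconstant drift, so no smooth change of coordinate makes it a L\'evy process. Nevertheless, $\psi_r$ is given by \eqref{hyper} with $\theta=\theta(r)$ from \eqref{explicit}.

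For the payoff $g(x)=x-K$, the function $(\theta-\A)g=\theta(x-K)-c+\tanh x$ is increasing. The ratio $g/\tp_\theta$ attains a positive maximum because $\tp_\theta$ grows exponentially. Corollary \ref{solve} therefore solves the investment problem over all stopping times, with the same adjusted rate for every cost $K$.

\subsection{An Exceptional Mean Reverting Model}

Let $0<c<1$, so that $Y^c$ is positive recurrent. Consider the jump extension $X$ in which, at rate $2c$, the state $x$ is replaced by $\min\{x,Z\}$. Here $Z$ is an independent variable with the logistic density $\frac12\sech^2z$. The generator is
\[
\G u(x)=\tfrac12u''(x)+(c-\tanh x)u'(x)+c\int_{-\infty}^x(u(y)-u(x))\sech^2y\,dy .
\]
By Theorem \ref{rigid}(A), $X$ is not discount equivalent to $Y^c$. For $k>1$, however, the function $u(x)=e^{kx}(k\cosh x-\sinh x)$ satisfies
\[
u'(x)=(k^2-1)e^{kx}\cosh x,\qquad \int_{-\infty}^xu(y)\sech^2y\,dy=e^{kx}\sech x .
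\]
Substitution gives
\[
\tfrac12u''-\tanh x\,u'=\tfrac12(k^2-1)u,\qquad \G u=\bigl(\tfrac12(k^2-1)+c(k-1)\bigr)u .
\]
By Lemma \ref{smooth}, $X$ is discount equivalent to the positive recurrent diffusion $Y^0$, with
\[
\theta(r)=\tfrac12(k^2-1),\qquad k=\sqrt{(c+1)^2+2r}-c .
\]
Thus $\kappa\neq0$ does occur in Lemma \ref{price}, and simplicity of the spectrum cannot be dropped from Theorem \ref{rigid}(B). The generator of $Y^0$ is conjugate to $\frac12(d^2/dx^2+2\sech^2x-1)$, the one-soliton Schr\"odinger operator, whose continuous spectrum has multiplicity two.

\section{Conclusions}

Under our standing assumptions, a constant adjustment of the discount rate prices all upper threshold rules over an interval of rates exactly when the process with jumps commutes with the diffusion. For a jump diffusion and its continuous part, this means that the delay caused by a crash has the same law in every state. Such crashes exist with a finite mean delay precisely when $B<\infty$, and they do not exist when the continuous part is positive recurrent.

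Three matters are not settled here. We have not classified all diffusions admitting a recovery law which is defective or has infinite mean; Brownian motion with nonpositive drift shows that both cases occur. We have not described every recovery law available to a given diffusion. Finally, the last example leaves open which positive recurrent diffusions with spectrum of multiplicity two are discount equivalent to a process with jumps.

\end{document}
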